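# Least-Squares Policy Iteration Converges on a Reciprocal-Power Scale for Undiscounted Deterministic Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximate policy iteration with a least-squares critic can diverge or oscillate. We remove both failures of the critic for undiscounted deterministic problems with finitely many actions, a terminal region, and stage costs bounded away from zero outside it. We assume that each stage cost is at least γ times the optimal cost of the next state, and that the dynamics compress the sampling measure by a bounded amount, measured by κ. The critic fits $V^{-p}$ instead of $V$, with truncated backups. If $(1+\gamma)^p\ge 8\kappa$, then for every linear architecture and every initial policy, iterative policy evaluation converges and the resulting critics converge geometrically to a unique limit. Its $L^2$ error is within a factor 1.01 of the best approximation error of $(V^*)^{-p}$. Approximating this one function also suffices for near-optimality in measure, with linear or nonlinear classes. The price is a performance bound that weakens as a power of the cost level. We show that the exponent cannot be lowered by more than $O(1/\gamma)$. Moreover, for small γ and rollout evaluation, least squares on triangular fuzzy sets oscillates on a fixed problem at every resolution, unless the scale flattens like a reciprocal power of order at least $1/\gamma$.

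**Keywords** Approximate policy iteration · Least squares · Policy oscillation · Optimal control · Fuzzy approximator

## Introduction

Reinforcement learning and adaptive dynamic programming obtain controllers from estimates of long-term cost. One of their basic methods is policy iteration (PI), which alternates between evaluating a policy and acting greedily on the result. Its convergence with exact values is well understood [3, 14]. On continuous state spaces the values must be fitted, usually by least squares, and the method becomes approximate policy iteration (API).

For undiscounted deterministic systems with finitely many actions, Zhu, Zhao, He and Ji [23] proved that API reaches the optimal policy. They assumed a uniform action gap and a small pointwise relative error in every fit. They also noted that the error of least-squares evaluation is hard to analyze. The difficulty is real. A policy that switches among finitely many actions typically has a discontinuous value function, which no continuous approximator fits with small uniform error.

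Much is known about what can go wrong. Projected iterations may diverge even when the optimal value is representable [20]. They may have no fixed point [6], and the policies may oscillate [2]. General error bounds [3, 10, 16] require good approximation of the value of every policy encountered, and they do not exclude oscillation.

Convergence is known for averaging approximators [2, 7], for sufficiently soft policy updates [17], and under regularization, which shifts the solution [22]. It is also known under conditions linking the features, the sampling law and the discount factor [12, 15]. Local results are available for the linear-quadratic regulator [24]. Approximation of the optimal value alone suffices for the tournament method of Xie and Jiang [21], which compares candidates pairwise and is not a form of PI.

Here we prove convergence of greedy least-squares API for every linear architecture, under two assumptions on the control problem and the sampling measure. To our knowledge, no such result was available for undiscounted control. The key is the inequality $r\ge\gamma V^*\circ f$ of Lincoln and Rantzer [13], a version of which is used in [23]. In the coordinate $V^{-p}$, it gives the truncated Bellman operator a contraction factor below $(1+\gamma)^{-p}$. This factor can be made arbitrarily small without changing the optimal policies. We then prove lower bounds on the exponent, one of which applies to all monotone changes of scale.

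Rescaling values is an old idea. The exponential Kruzhkov transform turns minimum-time problems into discounted ones [1], and it has been combined with averaging approximators [8]. Pohlen et al. [18] observed that monotone rescaling preserves the solution of deterministic problems, and van Seijen et al. [19] used a logarithmic scale to permit small discount factors. The fixed-point estimates that follow from a contraction are standard [3]. Our contribution is the scale that makes those estimates apply to arbitrary architectures, the resulting closed-loop guarantee, and the proof that so strong a rescaling is needed.

Sections "Policy Iteration" and "Approximate Policy Iteration" describe the problem and the algorithm. Section "Convergence of Approximate Policy Iteration" contains the main theorem. Section "A Fuzzy Implementation and an Example" treats triangular fuzzy sets, and the last section discusses limitations.

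## Policy Iteration

Let Ω be a measurable state space and $U$ a set of $m$ actions. The system

$$x_{k+1}=f(x_k,u_k)$$

runs in a measurable set $X\subset\Omega$. It stops on entering $\Omega_0=\Omega\setminus X$, where a known finite terminal cost $V_0\ge0$ is paid. The stage cost satisfies $r(x,u)\ge r_{\min}>0$ on $X\times U$. All data and policies are measurable, and no continuity is assumed.

For a policy $h:X\to U$ with entrance time τ, let

$$V^h(x_0)=\sum_{k<\tau}r(x_k,h(x_k))+V_0(x_\tau),$$

with $V^h(x_0)=\infty$ if $\tau=\infty$.

**Definition 1** (*Admissible*) A policy $h$ is admissible if $V^h$ is finite on $X$.

The optimal cost $V^*$ equals $V_0$ on $\Omega_0$, and on $X$ it satisfies

$$V^*(x)=\min_u\,[r(x,u)+V^*(f(x,u))].$$

Exact PI computes $V^h$ and replaces $h(x)$ by a minimizer of $r(x,u)+V^h(f(x,u))$.

This setting includes goal-reaching tasks. It also includes the regulators of [23] when Ω is compact, $r$ is continuous and vanishes only at $(0,0)$, and $V^*$ is bounded and tends to zero at the origin. To see this, let $\rho>0$ be the least stage cost of a nonzero action. Let $V_0$ be the cost of applying $u=0$ forever, and put $\Omega_0=\{V_0<\rho\}$. On this set $V^*=V_0$. The set contains $\{V^*<\rho\}$, hence a neighborhood of the origin, so $r$ is bounded away from zero outside it. Every trajectory of finite cost enters $\Omega_0$, so stopping there leaves $V^*$ unchanged.

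## Approximate Policy Iteration

Fix $0<\gamma\le1$ and $p>0$. For $V:X\to[0,\infty]$, extended by $V_0$ on $\Omega_0$, define the truncated backup

$$Q_V(x,u)=r(x,u)+\min\{V(f(x,u)),\ r(x,u)/\gamma\}.\tag{1}$$

A critic is a function $z:X\to\mathbb R$. It represents the cost $V_z=z^{-1/p}$ where $z>0$, and $V_z=\infty$ elsewhere. Set

$$T_uz(x)=Q_{V_z}(x,u)^{-p},\qquad T_hz(x)=T_{h(x)}z(x),\qquad Tz=\max_uT_uz.$$

These functions take values in $(0,r_{\min}^{-p}]$. A policy $h$ is *greedy* for $z$ if $T_hz=Tz$, that is, if it minimizes $Q_{V_z}$. Ties are broken by a fixed order on $U$.

Simulating $h$ from $x_0$ gives stage costs $r_0,r_1,\dots$ and the truncated rollout cost

$$\tilde V^h(x_0)=\min\Big\{V^h(x_0),\ \min_{k<\tau}\,(r_0+\dots+r_k+r_k/\gamma)\Big\}.$$

The function $z^h=(\tilde V^h)^{-p}$ satisfies $T_hz^h=z^h$. Finally, let $P$ be the operator that maps a target function to its fit.

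**Algorithm 1** API on the reciprocal-power scale

*Input:* $P$, γ, $p$, any policy $h_0$ and any critic $z_0$. For $i=0,1,2,\dots$:

1. Evaluate $h_i$ in one of the following ways.
   - (E1) Finitely many sweeps: $z_{i+1}=(PT_{h_i})^{J_i}z_i$, with $J_i\ge1$.
   - (E2) Complete iteration: $z_{i+1}=\lim_{j\to\infty}(PT_{h_i})^jz_i$.
   - (E3) Rollout: $z_{i+1}=Pz^{h_i}$.
2. Let $h_{i+1}$ be greedy for $z_{i+1}$.

Apart from the scale and the truncation, (E2) is the evaluation used in [23]. With a linear architecture, each sweep is still an ordinary linear regression. The initial policy need not be admissible.

## Convergence of Approximate Policy Iteration

Throughout, $\|\cdot\|$ is either the norm of $L^2(\mu)$, for a finite sampling measure μ on $X$, or the supremum norm on bounded measurable functions. Write $z^*=(V^*)^{-p}$. For $g:X\to\mathbb R$, extended by zero on $\Omega_0$, let

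$$Mg(x)=\max_u|g(f(x,u))|.$$

**Assumption 1** $\gamma V^*(f(x,u))\le r(x,u)$ for all $x\in X$ and $u\in U$.

**Assumption 2** There is $\kappa\ge1$ such that $\|Mg\|\le\kappa\|g\|$ for all $g$.

**Assumption 3** There are $A\ge1$ and $\varepsilon\ge0$ such that, for all bounded measurable $g$,

$$\|Pg-z^*\|\le A\|g-z^*\|+\varepsilon.$$

Assumption 1 involves every action but only the optimal value. It holds for some γ whenever $V^*$ is bounded. It makes the truncation inactive at $V^*$, so $Tz^*=z^*$.

Assumption 2 always holds in the supremum norm, with $\kappa=1$. In $L^2(\mu)$, suppose that $\mu\{x:f(x,u)\in E\}\le K\mu(E)$ for all $u$ and all measurable $E\subset X$, where $K\ge1$. Bounding the maximum of squares by their sum gives $\kappa=\sqrt{mK}$. For Lebesgue measure, this covers injective $C^1$ maps with Jacobian determinant bounded away from zero.

Assumption 3 asks for accuracy at a single function. It holds in the following cases, where $\mathcal F$ is the approximating class.

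- *Linear least squares.* The orthogonal projection onto any closed subspace $\mathcal F$ has $A=1$ and $\varepsilon=\operatorname{dist}(z^*,\mathcal F)$.
- *Nonlinear classes.* Let $\mathcal F$ be arbitrary, and suppose $\|Pg-g\|\le\operatorname{dist}(g,\mathcal F)+\varepsilon'$. The triangle inequality gives $A=2$ and $\varepsilon=\operatorname{dist}(z^*,\mathcal F)+\varepsilon'$.
- *Finite data.* Any bounded linear $P$ has $A=\max\{1,\|P\|\}$ and $\varepsilon=\|Pz^*-z^*\|$. In the supremum norm, this includes regression with bounded features on any finite design of full rank. For $d$ continuous features on a compact $X$, a suitable finite weighted design gives $A\le\sqrt d$ [9, 11].

The exponent is chosen so that

$$(1+\gamma)^p\ge 8A\kappa.\tag{2}$$

Put $\beta=(1+\gamma)^{-p}$ and $q=\kappa\beta$. Then (2) reads $Aq\le1/8$.

**Lemma 1** For any critics $z,z'$ and any action $u$,

$$|T_uz-T_uz'|\le\beta M(z-z').\tag{3}$$

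If $h$ is greedy for $z$, then

$$0\le Tz'-T_hz'\le2\beta M(z-z').\tag{4}$$

Under Assumption 2, $T$ and every $T_h$ are $q$-Lipschitz.

*Proof* If $f(x,u)\in\Omega_0$, then $T_uz(x)$ does not depend on $z$. Otherwise $T_uz(x)=\psi(w)$, where $w=z(f(x,u))$ and $r=r(x,u)$. Here ψ is continuous and is constant for $w\le(r/\gamma)^{-p}$. For larger $w$, we have $\psi(w)=(r+V)^{-p}$ with $V=w^{-1/p}<r/\gamma$. Hence

$$\psi'(w)=\Big(\frac{V}{r+V}\Big)^{p+1}\le(1+\gamma)^{-p-1}\le\beta.\tag{5}$$

This proves (3). The same pointwise bound follows for $T_h$ and $T$, which gives the Lipschitz property. For (4), write

$$Tz'-T_hz'=(Tz'-Tz)+(T_hz-T_hz').\qquad\square$$

We first analyze policy evaluation.

**Theorem 1** Suppose that Assumptions 1–3 and (2) hold. Use (E1), (E3), or (E2) whenever its limit exists in norm. Then for $i\ge1$,

$$\|z_i-z^*\|\le(3/8)^{i-1}\|z_1-z^*\|+2\varepsilon.$$

*Proof* Let $h=h_i$ and $e=\|z_i-z^*\|$. By (4), $\|T_hz^*-z^*\|\le2qe$. So for every critic $y$,

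$$\|T_hy-z^*\|\le q\|y-z^*\|+2qe.\tag{6}$$

Let $d_j=\|(PT_h)^jz_i-z^*\|$. Assumption 3 and (6) give

$$d_0=e,\qquad d_{j+1}\le d_j/8+e/4+\varepsilon.$$

By induction, $d_j\le3e/8+8\varepsilon/7$ for all $j\ge1$. The bound passes to the limit in (E2).

For (E3), take $y=z^h$ in (6). Then $\|z^h-z^*\|\le2qe/(1-q)$, so $\|Pz^h-z^*\|\le2e/7+\varepsilon$.

In all cases, $\|z_{i+1}-z^*\|\le3e/8+8\varepsilon/7$. Iterating gives the result, since $(8/7)(8/5)<2$. □

Next we consider policy improvement. The following theorem concerns the true, untruncated cost.

**Theorem 2** Suppose that Assumptions 1 and 2 hold and $q\le1/8$. Let $h$ be greedy for $z$, let $e=\|z-z^*\|$, and fix $v>0$ and $0<\eta\le1$.

(a) In the supremum norm, if $v^pe\le\eta$, then $V^h\le(1+\eta)V^*$ on $\{V^*\le v\}$.

(b) In $L^2(\mu)$,

$$\mu\{V^*\le v,\ V^h>(1+\eta)V^*\}\le2(v^pe/\eta)^2.$$

*Proof* Put $s=\eta/4$ and $g=z-z^*$. Call $x\in X$ *good* if $2\beta Mg(x)\le sz^*(x)$. At a good state write

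$$r=r(x,h(x)),\qquad x'=f(x,h(x)),\qquad Q=r+V^*(x').$$

By (4), $Q^{-p}\ge(1-s)z^*(x)$. Assumption 1 gives $V^*(x')\le Q/(1+\gamma)$. Therefore, if $x'\in X$,

$$z^*(x')\ge\frac{3}{4\beta}\,z^*(x).\tag{7}$$

We also have $V^*(x)\ge(1-s)^{1/p}Q\ge\big(1-\tfrac{4s}{3p}\big)Q$. Since $Q\le2r/\gamma$ and $p\gamma\ge\log8>2$, it follows that

$$V^*(x)-V^*(x')\ge r-\frac{4s}{3p}Q\ge(1-\eta/3)\,r.$$

Suppose all nonterminal states of a trajectory are good. Summing the last inequality shows that the trajectory terminates, because $r\ge r_{\min}$. It also gives

$$V^h(x_0)\le V^*(x_0)/(1-\eta/3)\le(1+\eta)V^*(x_0).$$

In case (a), every state of $X$ with $V^*\le v$ is good, since $2\beta e\le e/4\le sv^{-p}$. By (7), the trajectory remains among these states until it terminates.

In case (b), suppose that $V^*(x_0)\le v$ and that $x_t\in X$ is the first state that is not good. By (7),

$$2\beta\,(M^{t+1}g)(x_0)\ge2\beta\,Mg(x_t)>s\Big(\frac3{4\beta}\Big)^tv^{-p}.$$

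Now $\|M^{t+1}g\|\le\kappa^{t+1}e$. By Chebyshev's inequality, such initial states have measure at most

$$\big[\,8q\,(4q/3)^t\,v^pe/\eta\,\big]^2\le36^{-t}(v^pe/\eta)^2.$$

Summing over $t\ge0$ completes the proof. □

We can now state the main theorem.

**Theorem 3** Suppose that Assumptions 1–3 and (2) hold. Start Algorithm 1 from any policy.

(a) Use any evaluation allowed in Theorem 1, and fix $v>0$ and $0<\eta\le1$. In $L^2(\mu)$,

$$\limsup_{i\to\infty}\ \mu\{V^*\le v,\ V^{h_i}>(1+\eta)V^*\}\le8(v^p\varepsilon/\eta)^2.$$

In the supremum norm, if $2v^p\varepsilon<\eta$, then $V^{h_i}\le(1+\eta)V^*$ on $\{V^*\le v\}$ for all large $i$.

(b) Let $P$ be linear with $\|P\|\le A$, and use (E2). Every evaluation converges, and $PT$ has a unique fixed point $\bar z$. For $i\ge1$,

$$\|z_{i+1}-\bar z\|\le\tfrac27\|z_i-\bar z\|.$$

At each state (almost every state in the $L^2$ case), $h_i(x)$ is greedy for $\bar z$ for all large $i$.

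(c) If in (b) $P$ is the orthogonal projection onto a closed subspace $\mathcal F\subset L^2(\mu)$, then

$$\|\bar z-z^*\|\le1.01\operatorname{dist}(z^*,\mathcal F).$$

If $\mathcal F$ is finite-dimensional, the convergence is superlinear.

(d) If in (b) the norm is the supremum norm and $Pg$ depends only on the values of $g$ at a fixed finite set of states, then $z_i$ and $h_i$ are eventually constant.

*Proof* Part (a) follows from Theorems 1 and 2.

(b) By Lemma 1, $PT$ and all $PT_h$ are contractions with factor at most $1/8$. Hence $\bar z$ exists and is unique, and $z_{i+1}$ is the fixed point of $PT_{h_i}$. Write

$$z_{i+1}-\bar z=(PT_{h_i}z_{i+1}-PT_{h_i}\bar z)+P(T_{h_i}\bar z-T\bar z).$$

Together with (4), this gives

$$\|z_{i+1}-\bar z\|\le\tfrac87A\,\|T\bar z-T_{h_i}\bar z\|\le\tfrac27\|z_i-\bar z\|.\tag{8}$$

Thus $\sum_{i\ge1}\|M(z_i-\bar z)\|<\infty$, so $M(z_i-\bar z)\to0$ pointwise, or almost everywhere. Since $U$ is finite, (4) then forces $T_{h_i}\bar z(x)=T\bar z(x)$ for all large $i$.

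(c) The two terms in

$$\bar z-z^*=P(T\bar z-Tz^*)+(Pz^*-z^*)$$

are orthogonal. Hence $(1-q^2)\|\bar z-z^*\|^2\le\operatorname{dist}(z^*,\mathcal F)^2$, and $8/\sqrt{63}<1.01$.

If $b_1,\dots,b_d$ is an orthonormal basis of $\mathcal F$, put $G=(\sum_l b_l^2)^{1/2}$. Then $|z_i-\bar z|\le G\,\|z_i-\bar z\|$. Let $E_i$ be the set where $h_i$ is not greedy for $\bar z$. By (4),

$$\|T\bar z-T_{h_i}\bar z\|\le2\beta\,\|1_{E_i}MG\|\,\|z_i-\bar z\|.$$

By (b) and dominated convergence, $\|1_{E_i}MG\|\to0$. The first inequality in (8) now gives superlinear convergence.

(d) The critic $z_{i+1}$ depends only on the actions of $h_i$ at the sample states. So the critics range over a finite set. Since they converge, they are eventually constant, and so are their greedy policies. □

For linear least squares, one exponent serves all architectures, and (b) needs no accuracy at all. Since $z^*$ is bounded, any increasing family of spaces with dense union in $L^2(\mu)$ drives ε to zero, even if $V^*$ is discontinuous.

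The next result shows that, for a guarantee covering all linear architectures, the exponent in (2) can be lowered by at most $1+\log16/\log(1+\gamma)$.

**Proposition 1** Suppose $(1+\gamma)^{p+1}<\kappa/2$. There is a problem satisfying Assumptions 1 and 2, and a one-dimensional least-squares architecture, for which the iteration in (E2) fails to converge from every starting critic in the architecture except one.

*Proof* We adapt the two-state example of [20]. There is one action, and it moves $x_1\to x_0\to\Omega_0$. Take $V_0=0$, $r(x_1)=1$, $\mu\{x_1\}=\kappa^2$ and $\mu\{x_0\}=1$. Then Assumption 2 holds.

Let ψ be the function in Lemma 1 for $r=1$. By the formula in (5), we can choose $\bar w$ slightly above $\gamma^p$ with $\kappa\psi'(\bar w)>2$. Define $r(x_0)$ by

$$r(x_0)^{-p}=2\bar w+\kappa\psi(\bar w).$$

Then $r(x_0)<1/\gamma$, so Assumption 1 holds.

Use the basis function with $b(x_0)=1$ and $b(x_1)=-1/\kappa$. One sweep sends $wb$ to $F(w)b$, where

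$$F(w)=\tfrac12\big(r(x_0)^{-p}-\kappa\psi(w)\big).$$

The map $F$ is continuous and nonincreasing, with $F(\bar w)=\bar w$ and $F'(\bar w)<-1$. Thus $\bar w$ is its only fixed point, is repelling, and has no other preimage. No orbit starting elsewhere converges. □

## A Fuzzy Implementation and an Example

Proposition 1 uses a poor architecture. One might hope that a standard architecture needs no rescaling once it is fine enough. We show that this is false.

### Least-Squares Fuzzy-API

Let $X$ be a finite union of disjoint closed intervals with integer endpoints, and let μ be Lebesgue measure. On each interval, take triangular membership functions with cores spaced $1/N$ apart, including the endpoints. They span the continuous piecewise linear functions on this grid. Let $P_N$ be the orthogonal projection onto their span. Its operator norm in the supremum norm is at most 3 [5].

We use one elementary fact. If the least-squares lines fitted to a function on the separate cells join continuously, then together they form its projection by $P_N$.

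A *scale* is a continuous, strictly increasing function $\phi:(0,\infty)\to\mathbb R$. *Rollout Fuzzy-API on the scale* φ evaluates $h$ by

$$\hat V=\phi^{-1}\big(P_N\,\phi(\tilde V^h)\big)$$

and then minimizes (1) with $V=\hat V$. Fitted values below or above the range of φ are read as $0$ or ∞, respectively. The usual scale is $\phi(v)=v$. The choice $\phi(v)=-v^{-p}$ gives Algorithm 1 with (E3).

### A Waiting Problem

Failures of least-squares critics on simple control tasks were observed experimentally by Boyan and Moore [4]. In the following example, the failure provably survives every refinement of the grid.

**Theorem 4** Let $0<\gamma<1/3$, and suppose that for some $v>0$,

$$\phi(v)-\phi((1-3\gamma)v)\le\tfrac1{16}\big(\phi(2v)-\phi(v)\big).\tag{9}$$

There are a three-action problem and a constant admissible policy $h_0$, both independent of $N$, with the following properties.

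(a) Assumptions 1 and 2 hold with $\kappa=\sqrt2$, and $P_N$ approximates $\phi(V^*)$ with uniform error $O(N^{-2})$.

(b) For every $N\ge1$ and $i\ge2$, the policy $h_i$ of rollout Fuzzy-API has infinite cost on a set of measure at least $\mu(X)/12$. These sets are disjoint for consecutive $i$.

*Proof* Let $X=[0,2]\cup[3,4]\cup[5,6]$, and add one terminal state with zero cost. Choose

$$0<k\le\min\{\phi(3v/2)-\phi(v),\ \phi(v)-\phi(v/2)\}.$$

For $y\in[5,6]$, put $c(y)=\phi^{-1}\big(\phi(v)+k(y-5)^2\big)$, so that $v\le c\le3v/2$. Table 1 defines the problem.

**Table 1** Next state and stage cost

| State | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| $x\in[0,2]$ | $3+x/2$; cost $v/2$ | $5+x/2$; cost $2v-c(5+x/2)$ | $x$ (wait); cost $3\gamma v$ |
| $x\in[3,4]$ | stop; cost $3v/2$ | stop; cost $v/2$ | stop; cost $3v/2$ |
| $x\in[5,6]$ | stop; cost $c(x)$ | stop; cost $c(x)$ | stop; cost $c(x)$ |

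On the three intervals, $V^*$ equals $v$, $v/2$ and $c$. Assumption 1 follows by inspection. The three actions map $[0,2]$ onto disjoint intervals with slopes at least $1/2$, which gives $\kappa=\sqrt2$. On $[0,2]$, the truncation level $r/\gamma$ exceeds $3v/2$ for actions 1 and 2, and equals $3v$ for action 3.

*The critic on $[5,6]$.* This critic, denoted $\hat c$, is the same for every policy. With $t\in[0,1]$ the position within a cell, the cellwise fit gives

$$\phi(\hat c)=\phi(c)-kN^{-2}\big(t^2-t+\tfrac16\big).$$

This function is continuous, so it is the projection. That proves (a). It also shows that $\hat c>v/2$, and that $\hat c<c$ exactly within $(1-1/\sqrt3)/2$ cells of a core.

*The first improvement.* Let $h_0$ always use action 1. Its critic equals $2v$ on $[0,2]$ and $3v/2$ on $[3,4]$. All later policies use action 2 on $[3,4]$. On $[0,2]$, action 1 has backup $2v$ and action 3 has a larger one. Action 2 is better than action 1 exactly where $\hat c<c$ at $5+x/2$.

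Number the cores of $[0,2]$ from 0 to $2N$. Up to finitely many points, $h_1$ uses action 2 on the set $S_1$ of points within

$$a_1=1-1/\sqrt3$$

cells of an even core, and action 1 elsewhere. Its cost is $2v$ on $S_1$ and $v$ on the rest of $[0,2]$.

*The induction.* Suppose $S_i$ consists of the points within $a\in[1/6,a_1]$ cells of the cores of one parity. Suppose also that $\tilde V^{h_i}$ equals a constant $C\ge2v$ on $S_i$, and $v$ on the rest of $[0,2]$.

Let $t\in[0,1]$ now denote the distance, in cells, to the nearest core of that parity. The cellwise fits of $1_{S_i}$ are mirror images of one another, so they join continuously. Hence

$$P_N1_{S_i}=4a-3a^2-6a(1-a)t.$$

Indeed, this line has integral $a$ and first moment $a^2/2$ on $[0,1]$.

At the next improvement, action 1 has backup $v$. Action 2 has a larger backup, because its stage cost is at least $v/2$ and $\hat c>v/2$. Waiting is better than action 1 exactly where $\hat V<(1-3\gamma)v$, that is, where

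$$P_N1_{S_i}<-\theta,\qquad \theta=\frac{\phi(v)-\phi((1-3\gamma)v)}{\phi(C)-\phi(v)}\le\frac1{16}.$$

So $h_{i+1}$ waits on the set $S_{i+1}$ of points within

$$a'=\frac{2a-3a^2-\theta}{6a(1-a)}$$

cells of the cores of the *other* parity, and uses action 1 elsewhere.

Clearly $a'\le1/3$. The inequality $a'\ge1/6$ is equivalent to $\theta\le a-2a^2$. This holds because, by concavity on $[1/6,a_1]$,

$$a-2a^2\ge\min\{1/9,\ \sqrt3-5/3\}>0.065>1/16.$$

On $S_{i+1}$ the state never moves. Its true cost is infinite, and its truncated cost is $3(1+\gamma)v\ge2v$. This closes the induction.

For $i\ge2$, we have $\mu(S_i)\ge1/3=\mu(X)/12$. Consecutive sets surround cores of opposite parity with radii at most $1/3$ of a cell, so they are disjoint. □

The mechanism is a self-sustaining Gibbs effect. Jumps in the cost make the fit undershoot. The undershoot makes waiting look attractive, and waiting creates new jumps.

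On the usual scale, (9) holds whenever $\gamma\le1/48$. For small γ, it can be avoided only by scales that flatten like a high reciprocal power.

**Corollary 1** Let $\gamma\le1/300$. The conclusion of Theorem 4 holds unless φ is bounded above and

$$\phi(\infty)-\phi(w)\le2\,(w/v)^{-1/(150\gamma)}\big(\phi(\infty)-\phi(v)\big)\quad\text{for all }w\ge v>0.\tag{10}$$

In particular, it holds for $\phi(v)=-v^{-p}$ whenever $0<p<1/(150\gamma)$.

*Proof* Suppose (9) fails for every $v$. Put $\lambda=1/(1-3\gamma)$, so that $\lambda^{64}\le2$. Let $D_j=\phi(\lambda^jv)-\phi(\lambda^{j-1}v)$. The failure of (9) at $\lambda^jv$ gives

$$D_j>(D_{j+1}+\dots+D_{j+64})/16.$$

For $1\le j\le32$, the right side is at least $(D_{33}+\dots+D_{64})/16$. Summing over these $j$ gives

$$\phi(\lambda^{32}v)-\phi(v)\ge2\big(\phi(\lambda^{64}v)-\phi(\lambda^{32}v)\big).$$

This holds for every $v$. Hence $\phi(\infty)$ is finite, and $\phi(\infty)-\phi(v)$ is at least halved when $v$ is multiplied by $\lambda^{32}$. Since $32\log\lambda\le150\gamma\log2$, (10) follows. □

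**Remark** On the usual scale with $\gamma\le1/48$, the example also makes the untruncated iterative algorithm of [23] lose admissibility when $P=P_N$. Take $k\le v/500$. The first improvement is unchanged. On $[0,2]$, the target for $h_1$ differs from the one above by at most $k/6$, so its fit differs by at most $k/2$. The calculation with $\theta=3\gamma+0.001<0.065$ shows that $h_2$ has infinite cost on a set of measure at least $\mu(X)/12$, for every $N$. This does not contradict [23], whose hypotheses fail here.

On that same problem, Algorithm 1 with $(1+\gamma)^p\ge24$ satisfies Theorem 3 in the supremum norm, with $A=3$, $\kappa=1$ and $\varepsilon=O(N^{-2})$. For large $N$, its policies are eventually within a factor $1+O(N^{-2})$ of optimal at every state.

## Discussion and Conclusion

Under Assumptions 1 and 2, least-squares API with complete evaluation converges for every linear architecture once the critic fits a sufficiently high reciprocal power of the cost. No action gap, admissible initial policy or approximation of intermediate value functions is required. In the supremum norm, the proofs of Theorems 1, 2 and 3(a) also apply to infinite action sets whenever greedy actions exist.

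The rescaling has a substantial price. The performance bounds involve $v^p\varepsilon$, so the required accuracy can be exponentially small in the effective horizon $1/\gamma$. We make no claim of numerical efficiency for long horizons. Corollary 1 shows that comparable flattening is unavoidable for rollout Fuzzy-API, but it does not rule out other kinds of algorithms.

Two questions remain open. Persistent oscillation on all fine grids is proved here for rollout evaluation, whereas for iterative evaluation on fine grids we prove only loss of admissibility. Also, the change of scale relies on deterministic transitions, since it does not commute with expectation. Stochastic systems will need a different argument.
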